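# Linear-Quadratic-Gaussian Mean-Field Social Optima by One Completion of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the asymptotic social optimality theorem of Qiu, Huang and Xie for linear-quadratic-Gaussian (LQG) large-population systems. In their model the state, the control and the state-average enter both drift and diffusion, and the weights may be indefinite. Their hypotheses are kept: the social cost is uniformly convex, and the consistency condition (CC) system, built on a strongly regular solution of the one-agent Riccati equation, is uniquely solvable. One completion of squares expresses the social cost of every control exactly, as a constant plus a nonnegative dispersion term plus a quadratic form in population averages. A variance bound and the Fredholm alternative then finish the proof. The optimality loss per agent is $O(1/N)$ instead of $O(1/\sqrt N)$, and an example shows that this order is attained.

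## 1. Introduction

Let $W_1,\dots,W_N$ be independent scalar Brownian motions on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\mathbb F$ be their augmented natural filtration. We study $N$ agents whose states on $[0,T]$ obey

$$
dx_i=(Ax_i+Bu_i+Fx^{(N)})dt+(Cx_i+Du_i+\tilde Fx^{(N)})dW_i,\qquad x_i(0)=\xi_0\in\mathbb R^n, \tag{1}
$$

where $x^{(N)}=\frac1N\sum_i x_i$. The agents cooperate to minimize $\mathcal J^{(N)}_{soc}=\sum_i\mathcal J_i$, where

$$
\mathcal J_i(u)=\frac12\mathbb E\Big\{\int_0^T\big(\|x_i-\Gamma x^{(N)}-\eta\|_Q^2+\|u_i\|_R^2\big)dt+\|x_i(T)-\bar\Gamma x^{(N)}(T)-\bar\eta\|_G^2\Big\}. \tag{2}
$$

No sign condition is placed on $Q$, $R$ or $G$.

Mean-field LQG social optima with additive noise were studied by Huang, Caines and Malhamé [6]. For the model (1)–(2), Qiu, Huang and Xie [8] constructed a decentralized feedback from a CC system. Their main result [8, Theorem 6.9] states that its optimality loss per agent is $O(1/\sqrt N)$ under assumptions (A1)–(A4) below. Their proof perturbs one agent at a time. It uses limiting variation processes, $N+1$ adjoint processes and six error terms, one of which is handled through Lyapunov equations. The same person-by-person scheme appears in [3] and [4].

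Related models have been treated with systems of Riccati equations. Wang and Zhang [10] take $\tilde F=0$ and assume that two Riccati equations are solvable. They obtain the rate $O(1/\sqrt N)$ from a priori bounds on competing controls and a perturbation analysis. Huang and Yang [7] obtain the rate $O(1/N)$ for a model with $C=\tilde F=0$ and common noise, by rescaling the $Nn$-dimensional Riccati equation. Bayraktar and Jian [2] also compare an $N$-agent Riccati system with its limit.

The present proof needs no variation of the control, no adjoint equation for the $N$-agent system, no second or $N$-dependent Riccati equation, and no a priori bound on competing controls. It has three steps.

1. The two backward equations for $y_1,y_2$ in the CC system have an explicit sum. This turns the system into a two-point boundary value problem for ordinary differential equations (Lemma 4.2).
2. After completing the square agent by agent, all remaining terms depend only on averages. The boundary value problem says exactly that the linear terms vanish (Lemma 5.2).
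3. The noise in the state-average has variance of order $1/N$ (Lemma 5.3). Without this noise, the remaining quadratic form is nonnegative by convexity, and coercive by uniqueness for the CC system (Lemma 5.4).

The ingredients are known. Completion of squares and the affine relation between adjoint and state are classical [12, Chapter 6]. The splitting into mean and deviation is used by Yong [11] for mean-field type control and by Arabneydi and Mahajan [1] for finite teams. The passage from nonnegativity to coercivity is a standard argument for quadratic forms in the calculus of variations [5].

The contributions are the following.

- We give a short proof of [8, Theorem 6.9] under (A1)–(A4) that uses no lemma of [8]. The convexity constant may depend on $N$.
- Under the same assumptions we obtain the rate $O(1/N)$, found in [7] for a different model, and we show that it cannot be improved in general.

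Section 2 formulates the problem, and Section 3 discusses convexity. Section 4 recalls the decentralized control and reduces the CC system. Section 5 proves asymptotic social optimality. Section 6 gives the example, and Section 7 concludes. The appendix contains two supplementary proofs.

## 2. Problem Formulation

*Notation.* We write $\|x\|_M^2=\langle Mx,x\rangle$ for $M$ in the set $\mathbb S^n$ of symmetric matrices. For a matrix function, $M\gg0$ means $M(t)\ge\varepsilon I$ a.e. for some $\varepsilon>0$. For a family $y=(y_1,\dots,y_N)$ of processes, set

$$
y^{(N)}=\frac1N\sum_iy_i,\qquad |y|^2=\frac1N\sum_i\mathbb E\int_0^T\|y_i\|^2dt .
$$

The letter $L$ denotes constants independent of $N$ and of the control. The augmented filtration of $W_i$ is $\mathbb F^i$, and $L^2_{\mathbb F}$ denotes square-integrable progressively measurable processes. The centralized and individual control sets are

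$$
\mathcal U_c=L^2_{\mathbb F}(0,T;\mathbb R^m)^N,\qquad \mathcal U_i=L^2_{\mathbb F^i}(0,T;\mathbb R^m).
$$

All coefficients are deterministic and satisfy the assumptions of [8].

**(A1)** $A,C,F,\tilde F\in L^\infty(0,T;\mathbb R^{n\times n})$ and $B,D\in L^\infty(0,T;\mathbb R^{n\times m})$.

**(A2)** $Q\in L^\infty(0,T;\mathbb S^n)$, $R\in L^\infty(0,T;\mathbb S^m)$, $\Gamma\in L^\infty(0,T;\mathbb R^{n\times n})$, $\eta\in L^2(0,T;\mathbb R^n)$, $G\in\mathbb S^n$, $\bar\Gamma\in\mathbb R^{n\times n}$ and $\bar\eta\in\mathbb R^n$.

**Problem 1.** Minimize $\mathcal J^{(N)}_{soc}$ over $\mathcal U_c$.

Put

$$
\begin{aligned}
Q_\Gamma&=\Gamma^\top Q\Gamma-Q\Gamma-\Gamma^\top Q,&\eta_\Gamma&=(I-\Gamma)^\top Q\eta,\\
G_\Gamma&=\bar\Gamma^\top G\bar\Gamma-G\bar\Gamma-\bar\Gamma^\top G,&\bar\eta_\Gamma&=(I-\bar\Gamma)^\top G\bar\eta .
\end{aligned}
$$

Expanding the square gives

$$
\frac1N\sum_i\|x_i-\Gamma x^{(N)}-\eta\|_Q^2=\frac1N\sum_i\|x_i\|_Q^2+\|x^{(N)}\|^2_{Q_\Gamma}-2\langle\eta_\Gamma,x^{(N)}\rangle+\|\eta\|_Q^2, \tag{3}
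$$

and likewise for the terminal cost.

Linear forward and backward stochastic differential equations with bounded coefficients and square-integrable data have unique adapted square-integrable solutions [12, Chapters 1 and 7]. Their suprema over $[0,T]$ are square integrable, so all stochastic integrals below have mean zero. The usual moment bound is uniform in $N$.

**Lemma 2.1.** *Assume (A1). Let $a,b\in L^\infty(0,T;\mathbb R^{n\times n})$ and $f_i,h_i\in L^2_{\mathbb F}(0,T;\mathbb R^n)$, and let*

$$
dX_i=(aX_i+FX^{(N)}+f_i)dt+(bX_i+\tilde FX^{(N)}+h_i)dW_i,\qquad X_i(0)=X_0 .
$$

*Then $\mu(t)=\frac1N\sum_i\mathbb E\|X_i(t)\|^2$ satisfies $\sup_t\mu(t)\le L(\|X_0\|^2+|f|^2+|h|^2)$, where $L$ depends only on $a,b,F,\tilde F,T$.*

*Proof.* Itô's formula and $\mathbb E\|X^{(N)}\|^2\le\mu$ give $\mu(t)\le\|X_0\|^2+L(|f|^2+|h|^2)+L\int_0^t\mu\,ds$. Apply Gronwall's inequality. ∎

## 3. Convexity

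Let $\mathcal J^{(N),0}_{soc}$ be the social cost with $\xi_0,\eta,\bar\eta$ replaced by zero. It is the quadratic part of $\mathcal J^{(N)}_{soc}$.

**(A3)** For each $N$, the social cost is uniformly convex: there is $\delta_N>0$ such that $\mathcal J^{(N),0}_{soc}(u)\ge\delta_N\sum_i\mathbb E\int_0^T\|u_i\|^2dt$ for all $u\in\mathcal U_c$.

The control and the CC system of [8] are defined in terms of the strongly regular solution $P$ of the one-agent Riccati equation. That is, $P$ is $\mathbb S^n$-valued and

$$
\begin{gathered}
\dot P+PA+A^\top P+C^\top PC+Q-S^\top\Sigma^{-1}S=0,\qquad P(T)=G,\\
S=B^\top P+D^\top PC,\qquad \Sigma=R+D^\top PD\gg0 .
\end{gathered}\tag{4}
$$

The existence of $P$ is therefore part of the solvability assumption (A4) below. It is automatic when the convexity constant does not depend on $N$.

**Proposition 3.1.** *If (A1)–(A3) hold with $\inf_N\delta_N>0$, then (4) has a solution.*

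*Proof.* See Appendix A. ∎

**Remark 3.2.** If $\delta_N\to0$, the existence of $P$ has to be assumed. Take $n=m=1$, $D=G=1$, $R=\bar\Gamma=-1$, and all other coefficients zero. By Itô's isometry, $\mathcal J^{(N),0}_{soc}(u)=\frac3{2N}\sum_i\mathbb E\int_0^Tu_i^2dt$, so (A3) holds. But (4) would force $P\equiv1$ and $\Sigma\equiv0$, so neither the control nor the CC system is defined.

## 4. Decentralized control design

### 4.1. CC system

Given $P$, define the bounded matrix functions

$$
\Theta_1=-\Sigma^{-1}S,\qquad A_1=A+B\Theta_1,\qquad C_1=C+D\Theta_1,\qquad K=D^\top P\tilde F .
$$

For $\hat x\in C([0,T];\mathbb R^n)$ and $g\in L^2(0,T;\mathbb R^n)$, put $q_1=Q_\Gamma\hat x-\eta_\Gamma+g$ and $q_2=G_\Gamma\hat x(T)-\bar\eta_\Gamma$. Solve the following linear equations in order, in the filtration $\mathbb F^1$:

$$
\left\{
\begin{aligned}
&-\dot\varphi=A_1^\top\varphi+(PF+C_1^\top P\tilde F)\hat x+q_1,\qquad \Theta_2=-\Sigma^{-1}(B^\top\varphi+K\hat x),\\
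&d\check x=(A_1\check x+B\Theta_2+F\hat x)dt+\check\sigma\,dW_1,\qquad \check\sigma=C_1\check x+D\Theta_2+\tilde F\hat x,\\
&dy_1=-\big[A^\top y_1+C^\top\beta_1+Q(\check x-\Gamma\hat x-\eta)\big]dt+\beta_1dW_1,\\
&-\dot y_2=A^\top y_2+g-\Gamma^\top Q\big((I-\Gamma)\hat x-\eta\big),\\
&\varphi(T)=q_2,\qquad \check x(0)=\xi_0,\qquad y_1(T)=G\big(\check x(T)-\bar\Gamma\hat x(T)-\bar\eta\big),\\
&y_2(T)=-\bar\Gamma^\top G\big((I-\bar\Gamma)\hat x(T)-\bar\eta\big).
\end{aligned}\right.\tag{5}
$$

The CC system of [8, Section 5.2] consists of (5) and the conditions

$$
\hat x=\mathbb E\check x,\qquad g=F^\top(\mathbb Ey_1+y_2)+\tilde F^\top\mathbb E\beta_1 . \tag{6}
$$

**(A4)** The CC system (5)–(6), with $P$ solving (4), has a unique solution.

With $\Theta_2$ taken from this solution, the decentralized control of [8] is

$$
\tilde u_i=\Theta_1\tilde x_i+\Theta_2, \tag{7}
$$

where $\tilde x$ is the solution of (1) under this feedback.

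**Remark 4.1.** The arXiv version of [8] also prints the CC system in a condensed form, with a coefficient $\Pi_4$ containing $+PF$. This is a misprint for $-PF$. We follow the equation for $\varphi$ from which that form is derived, which is also the one used in [8] to define (7).

### 4.2. Reduction of the CC system

Set

$$
A_2=A_1+F,\qquad H=Q_\Gamma+PF+F^\top P+C_1^\top P\tilde F+\tilde F^\top PC_1+\tilde F^\top P\tilde F .
$$

**Lemma 4.2.** *Assume (A1)–(A2), and let $P$ solve (4). The solutions of (5)–(6) correspond one-to-one to the solutions $(\hat x,\varphi,\Theta_2)$ of*

$$
\left\{
\begin{aligned}
&\dot{\hat x}=A_2\hat x+B\Theta_2,&&\hat x(0)=\xi_0,\\
&-\dot\varphi=A_2^\top\varphi+H\hat x+K^\top\Theta_2-\eta_\Gamma,&&\varphi(T)=G_\Gamma\hat x(T)-\bar\eta_\Gamma,\\
&\Sigma\Theta_2+K\hat x+B^\top\varphi=0 .
\end{aligned}\right.\tag{8}
$$

*Proof.* Let $(\hat x,g)$ be arbitrary. Adding the equations for $y_1$ and $y_2$ shows that $(Y,\beta)=(y_1+y_2,\beta_1)$ solves

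$$
dY=-(A^\top Y+C^\top\beta+Q\check x+q_1)dt+\beta\,dW_1,\qquad Y(T)=G\check x(T)+q_2 .
$$

The pair $(Y,\beta)=(P\check x+\varphi,P\check\sigma)$ solves the same equation. Indeed, its terminal value and diffusion are correct, and its drift plus $A^\top Y+C^\top\beta+Q\check x+q_1$ equals

$$
\big(\dot P+PA_1+A^\top P+C^\top PC_1+Q\big)\check x+S^\top\Theta_2-\Theta_1^\top(B^\top\varphi+K\hat x).
$$

The coefficient of $\check x$ vanishes by (4), and the rest is $(S+\Sigma\Theta_1)^\top\Theta_2=0$. By uniqueness,

$$
y_1+y_2=P\check x+\varphi,\qquad \beta_1=P\check\sigma .
$$

Taking expectations in the equation for $\check x$ shows that the first condition in (6) is equivalent to the first line of (8). When it holds, the second condition reads

$$
g=F^\top(P\hat x+\varphi)+\tilde F^\top P\big((C_1+\tilde F)\hat x+D\Theta_2\big). \tag{9}
$$

With this $g$, the equation for $\varphi$ in (5) is the second line of (8). Hence a solution of (5)–(6) solves (8). Conversely, a solution of (8) arises from exactly one solution of (5)–(6), namely the one with $g$ given by (9). ∎

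## 5. Asymptotic social optimality

**Definition 5.1.** A sequence of controls $u^N\in\mathcal U_c$ is *asymptotically socially optimal* if $\frac1N\big(\mathcal J^{(N)}_{soc}(u^N)-\inf_{\mathcal U_c}\mathcal J^{(N)}_{soc}\big)\to0$ as $N\to\infty$.

For $u\in\mathcal U_c$ with state $x$, put

$$
w_i=u_i-\Theta_1x_i-\Theta_2,\qquad e=x^{(N)}-\hat x .
$$

Then (1) becomes

$$
\begin{gathered}
dx_i=\big(A_1x_i+Fx^{(N)}+B(\Theta_2+w_i)\big)dt+\sigma_i\,dW_i,\\
\sigma_i=C_1x_i+\tilde Fx^{(N)}+D(\Theta_2+w_i).
\end{gathered}\tag{10}
$$

This system is uniquely solvable for every $w\in\mathcal U_c$. Thus $w\mapsto u$ is an affine bijection of $\mathcal U_c$, and $w=0$ corresponds to $\tilde u$. Averaging (10) and subtracting the first line of (8) gives

$$
de=(A_2e+Bw^{(N)})dt+\frac1N\sum_i\sigma_i\,dW_i,\qquad e(0)=0. \tag{11}
$$

### 5.1. Preliminary estimations

For $z\in C([0,T];\mathbb R^n)$ and $\theta\in L^2(0,T;\mathbb R^m)$, define

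$$
\Phi(z,\theta)=\int_0^T\big(\|\theta\|_\Sigma^2+2\langle Kz,\theta\rangle+\|z\|_H^2\big)dt+\|z(T)\|^2_{G_\Gamma}.
$$

Define also the dispersion

$$
V(w)=\frac1N\sum_i\mathbb E\int_0^T\|w_i-w^{(N)}\|_\Sigma^2\,dt .
$$

**Lemma 5.2.** *Under (A1), (A2) and (A4), there is a constant $c$, independent of $N$, such that for all $u\in\mathcal U_c$,*

$$
\frac2N\mathcal J^{(N)}_{soc}(u)=c+V(w)+\mathbb E\,\Phi(e,w^{(N)}). \tag{12}
$$

*Proof.* Let $v_i=u_i-\Theta_1x_i=\Theta_2+w_i$. Apply Itô's formula to $\|x_i\|_P^2$ and complete the square using (4):

$$
\begin{aligned}
&\mathbb E\Big\{\int_0^T\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)dt+\|x_i(T)\|_G^2\Big\}-\|\xi_0\|^2_{P(0)}\\
&\quad=\mathbb E\int_0^T\Big(\|v_i\|_\Sigma^2+2\langle Px_i,Fx^{(N)}\rangle+2\langle P(C_1x_i+Dv_i),\tilde Fx^{(N)}\rangle+\|\tilde Fx^{(N)}\|_P^2\Big)dt .
\end{aligned}
$$

Average over $i$. Use (3) and the identity $\frac1N\sum_i\|v_i\|_\Sigma^2=\frac1N\sum_i\|w_i-w^{(N)}\|_\Sigma^2+\|v^{(N)}\|_\Sigma^2$. This gives

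$$
\frac2N\mathcal J^{(N)}_{soc}(u)=c_0+V(w)+\mathbb E\Big\{\Phi(x^{(N)},v^{(N)})-2\int_0^T\langle\eta_\Gamma,x^{(N)}\rangle dt-2\langle\bar\eta_\Gamma,x^{(N)}(T)\rangle\Big\},
$$

where $c_0=\|\xi_0\|_{P(0)}^2+\int_0^T\|\eta\|_Q^2dt+\|\bar\eta\|_G^2$.

Now substitute $x^{(N)}=\hat x+e$ and $v^{(N)}=\Theta_2+w^{(N)}$. The terms of degree zero in $(e,w^{(N)})$ do not depend on $N$ or $u$, and together with $c_0$ they define $c$. The terms of degree two give $\mathbb E\,\Phi(e,w^{(N)})$. The terms of degree one are twice

$$
\mathbb E\Big\{\int_0^T\big(\langle H\hat x+K^\top\Theta_2-\eta_\Gamma,e\rangle+\langle\Sigma\Theta_2+K\hat x,w^{(N)}\rangle\big)dt+\langle G_\Gamma\hat x(T)-\bar\eta_\Gamma,e(T)\rangle\Big\}.
$$

By (8), this equals

$$
\mathbb E\Big\{\langle\varphi(T),e(T)\rangle-\int_0^T\big(\langle\dot\varphi,e\rangle+\langle\varphi,A_2e+Bw^{(N)}\rangle\big)dt\Big\},
$$

which is zero by (11) and integration by parts. ∎

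We next remove the noise from (11). For $\theta\in L^2(0,T;\mathbb R^m)$, let $Z\theta$ solve $\dot z=A_2z+B\theta$ with $z(0)=0$, and put

$$
\Phi_0(\theta)=\Phi(Z\theta,\theta).
$$

Since $\sup_t\|Z\theta(t)\|\le L\|\theta\|_{L^2}$, this is a bounded quadratic form on $L^2(0,T;\mathbb R^m)$. It does not depend on $N$. For random $\theta$, both $Z$ and $\Phi_0$ act path by path.

**Lemma 5.3.** *Under (A1), (A2) and (A4), there is a constant $L_0$ such that for all $N$ and all $u\in\mathcal U_c$,*

$$
\big|\mathbb E\,\Phi(e,w^{(N)})-\mathbb E\,\Phi_0(w^{(N)})\big|\le L_0\Big(\frac1N+\frac{|w|+|w|^2}{\sqrt N}\Big). \tag{13}
$$

*Proof.* Let $\Psi(t,s)$ be the transition matrix of $A_2$. By (11),

$$
e=Zw^{(N)}+\rho,\qquad \rho(t)=\frac1N\sum_i\int_0^t\Psi(t,s)\sigma_i(s)\,dW_i(s).
$$

Lemma 2.1 applied to (10) gives $|\sigma|^2\le L(1+|w|^2)$. Since the $W_i$ are independent, Itô's isometry yields

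$$
r^2:=\sup_t\mathbb E\|\rho(t)\|^2\le\frac LN|\sigma|^2\le\frac LN(1+|w|^2).
$$

The difference $\Phi(e,w^{(N)})-\Phi_0(w^{(N)})$ equals

$$
\int_0^T\big(2\langle K\rho,w^{(N)}\rangle+\langle H\rho,2Zw^{(N)}+\rho\rangle\big)dt+\big\langle G_\Gamma\rho(T),(2Zw^{(N)}+\rho)(T)\big\rangle .
$$

We have $\mathbb E\|w^{(N)}\|_{L^2}^2\le|w|^2$. By the Cauchy–Schwarz inequality, the left side of (13) is therefore at most $L(r|w|+r^2)$, and (13) follows. ∎

**Lemma 5.4.** *Under (A1)–(A4), there is $\kappa>0$ such that $\Phi_0(\theta)\ge\kappa\|\theta\|_{L^2}^2$ for all $\theta\in L^2(0,T;\mathbb R^m)$.*

*Proof.* Take $w_1=\dots=w_N=\theta$, with $\theta$ deterministic. By (A3), $\frac2N\mathcal J^{(N)}_{soc}(u)$ is a convex function of $\theta$. By (12) and (13), it tends to $c+\Phi_0(\theta)$ as $N\to\infty$. So the quadratic form $\Phi_0$ is convex, that is, $\Phi_0\ge0$.

Given $\theta$, define $\psi$ and $M\theta$ by

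$$
-\dot\psi=A_2^\top\psi+HZ\theta+K^\top\theta,\qquad\psi(T)=G_\Gamma(Z\theta)(T),\qquad M\theta=\Sigma\theta+KZ\theta+B^\top\psi .
$$

Integrating $\frac d{dt}\langle\psi,Z\theta'\rangle$ shows that $\langle M\theta,\theta'\rangle_{L^2}$ is the symmetric bilinear form associated with $\Phi_0$. Hence $M$ is self-adjoint and nonnegative.

If $M\theta=0$, then $(\hat x+Z\theta,\varphi+\psi,\Theta_2+\theta)$ solves (8). So $\theta=0$ by Lemma 4.2 and (A4), and $M$ is injective.

The maps $\theta\mapsto Z\theta$ and $\theta\mapsto\psi$ are bounded from $L^2$ to $H^1(0,T;\mathbb R^n)$, hence compact into $L^2$. Thus $M$ is a compact perturbation of the invertible multiplication operator $\Sigma$. By the Fredholm alternative, $M$ has a bounded inverse. Being nonnegative, it satisfies $M\ge\|M^{-1}\|^{-1}I$. ∎

### 5.2. Asymptotic optimality

**Theorem 5.5.** *Under (A1)–(A4), there is a constant $L$ such that, for all $N$, the decentralized control (7) satisfies*

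$$
0\le\mathcal J^{(N)}_{soc}(\tilde u)-\inf_{u\in\mathcal U_c}\mathcal J^{(N)}_{soc}(u)\le L .
$$

*In particular, $\tilde u$ is asymptotically socially optimal, and*

$$
\frac1N\Big|\inf_{u\in\mathcal U_c}\mathcal J^{(N)}_{soc}(u)-\mathcal J^{(N)}_{soc}(\tilde u)\Big|=O\Big(\frac1N\Big).
$$

*Proof.* Taking $w=0$ in (12) and (13) gives

$$
\frac2N\mathcal J^{(N)}_{soc}(\tilde u)\le c+\frac{L_0}N .
$$

Decrease $\kappa$ so that also $\Sigma\ge\kappa I$. Lemma 5.4, applied path by path, gives $V(w)+\mathbb E\,\Phi_0(w^{(N)})\ge\kappa|w|^2$. If $\sqrt N\ge2L_0/\kappa$, then (12) and (13) show that every $u\in\mathcal U_c$ satisfies

$$
\frac2N\mathcal J^{(N)}_{soc}(u)\ge c+\frac\kappa2|w|^2-\frac{L_0}{\sqrt N}|w|-\frac{L_0}N\ge c-\frac1N\Big(L_0+\frac{L_0^2}{2\kappa}\Big). \tag{14}
$$

For these $N$, the total loss is at most $L_0+L_0^2/(4\kappa)$. For each of the finitely many remaining $N$, the loss is finite, because (A3) makes $\mathcal J^{(N)}_{soc}$ bounded below. ∎

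The feedback (7) uses the realized state $\tilde x_i$, which in general depends on all the noises. There is also a version adapted to each agent's own noise. Let $\alpha_i$ solve the equation for $\check x$ in (5), with $W_i$ in place of $W_1$.

**Proposition 5.6.** *Under (A1)–(A4), Theorem 5.5 also holds for the controls $\bar v_i=\Theta_1\alpha_i+\Theta_2\in\mathcal U_i$.*

*Proof.* See Appendix A. ∎

## 6. An example

Let $T=1$, $n=2$, $m=1$, $R=1$, $\bar\Gamma=I$ and

$$
B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \xi_0=\begin{pmatrix}0\\1\end{pmatrix},
$$

with all other coefficients zero. The second coordinate of $x_i$ stays equal to $1$. The first coordinate $z_i$ satisfies $dz_i=u_idt+dW_i$ with $z_i(0)=0$, and

$$
\mathcal J^{(N)}_{soc}(u)=\frac12\sum_i\mathbb E\Big\{\int_0^1u_i^2dt+\big(z_i(1)-z^{(N)}(1)\big)^2\Big\}.
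$$

Assumptions (A1)–(A3) hold. Equation (4) is solved by $P=\operatorname{diag}(p,\ln(2-t))$, where $p=1/(2-t)$.

In (8), the second coordinates of $\hat x$ and $\varphi$ are $1$ and $0$. Their first coordinates $\hat z$ and $\phi$ satisfy

$$
\dot{\hat z}=-(p\hat z+\phi),\qquad\dot\phi=p\phi,\qquad\hat z(0)=0,\qquad\phi(1)=-\hat z(1).
$$

The function $p\hat z+\phi$ is constant and vanishes at $t=1$. So $\hat z=\phi=0$ is the only solution. Thus (A4) holds, and $\tilde u_i=-p\tilde z_i$.

Compare $\tilde u$ with the centralized control $u_i=\tilde u_i-\tilde u^{(N)}$, which has the same terminal cost. Since $d\tilde u_i=-p\,dW_i$ and $\tilde u_i(0)=0$, we have $N\,\mathbb E(\tilde u^{(N)}(t))^2=\int_0^tp^2ds=p(t)-\frac12$. Therefore

$$
\mathcal J^{(N)}_{soc}(\tilde u)-\mathcal J^{(N)}_{soc}(u)=\frac N2\,\mathbb E\int_0^1(\tilde u^{(N)})^2dt=\frac12\Big(\ln2-\frac12\Big)>0
$$

for every $N$. The order $1/N$ in Theorem 5.5 is attained.

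## 7. Conclusion

Under (A1)–(A4), the decentralized control of Qiu, Huang and Xie has a total optimality loss that is bounded in $N$. The proof rests on the exact formula (12). Apart from a nonnegative dispersion term, the social cost per agent is that of one $n$-dimensional linear-quadratic problem with small noise, and the CC system is the first-order condition of its noiseless version.

## Appendix A. Proofs of two supplementary statements

*Proof of Proposition 3.1.* For $v\in\mathcal U_1$, let $dz=(Az+Bv)dt+(Cz+Dv)dW_1$ with $z(0)=0$, and put

$$
J^0(v)=\mathbb E\Big\{\int_0^T\big(\|z\|_Q^2+\|v\|_R^2\big)dt+\|z(T)\|_G^2\Big\}.
$$

Sun, Li and Yong [9, Theorem 4.5] proved, under hypotheses implied by (A1)–(A2), that (4) has a solution if and only if $J^0(v)\ge\lambda\,\mathbb E\int_0^T\|v\|^2dt$ for some $\lambda>0$ and all $v\in\mathcal U_1$.

To verify this condition, apply $u=(v,0,\dots,0)$ to (1) with $\xi_0=0$. Lemma 2.1 applies to $X_i=x_i-\mathbf 1_{\{i=1\}}z$, with $a=A$, $b=C$, $f_i=Fz/N$ and $h_i=\tilde Fz/N$. Since $x^{(N)}=X^{(N)}+z/N$, it gives

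$$
\sup_t\sum_i\mathbb E\|X_i(t)\|^2=O(1/N),\qquad\sup_tN\,\mathbb E\|x^{(N)}(t)\|^2=O(1/N).
$$

By (3), $2\mathcal J^{(N),0}_{soc}(u)\to J^0(v)$. So (A3) gives the condition with $\lambda=2\inf_N\delta_N$. ∎

*Proof of Proposition 5.6.* The $\alpha_i$ are independent and identically distributed with mean $\hat x$. Hence $\sup_t\mathbb E\|\alpha^{(N)}-\hat x\|^2\le L/N$.

Let $x$ be the state of (1) under $\bar v$. Lemma 2.1 applies to $X_i=x_i-\alpha_i$, with $a=A$, $b=C$, $X_0=0$, $f_i=F(\alpha^{(N)}-\hat x)$ and $h_i=\tilde F(\alpha^{(N)}-\hat x)$. For this control $w_i=-\Theta_1X_i$, so $|w|^2\le L/N$.

Since $V(w)+\mathbb E\,\Phi_0(w^{(N)})\le L|w|^2$, formulas (12) and (13) give $\frac2N\mathcal J^{(N)}_{soc}(\bar v)\le c+L/N$. Combine this with (14), and treat the finitely many small $N$ as in Theorem 5.5. ∎
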